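# A short proof of the weighted score identity for Gaussian copulas with discrete margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Popovic, Hui and Warton showed that, in a Gaussian copula model with discrete margins, an estimate of the score for the covariance parameters is a weighted sum of Gaussian scores. We give a short, self-contained proof. As in their setting, the margins are held fixed and the correlation matrix is positive definite and differentiable in its parameters. The proof consists of one substitution and one identity for likelihood ratios, and needs neither the density of the Dunn–Smyth residuals nor their importance sampling lemma. The same identity shows that, with the residuals held fixed, any update that improves the weighted Gaussian objective improves the estimated likelihood, with or without a penalty. The ingredients are classical. The proof simplifies the published one, but is about as long as an argument that can be assembled from other existing work.

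*Keywords:* Dunn–Smyth residual, Gaussian copula, likelihood ratio, score equation, simulated likelihood.

## 1. Introduction

A Gaussian copula joins arbitrary discrete margins through a latent correlation matrix. Its likelihood is a product of Gaussian rectangle probabilities, so software for Gaussian covariance models does not apply directly. Popovic, Hui and Warton [11, Theorem 1] overcame this by expressing an estimate of the score as a weighted sum of Gaussian scores, evaluated at randomized quantile residuals [4]. This result is the basis of their algorithm for factor analysis and graphical modeling of discrete data.

Related ideas have developed in two literatures. For copulas, Madsen [8] and Madsen and Fang [9] used the continuous extension of Denuit and Lambert [3] to write the likelihood as an expectation over uniform variables. Nikoloulopoulos [10, Section 4.2] explains this as a change of variables. For general latent variable models, Thompson and Guo [12] and Geyer [6] expressed a ratio of likelihoods as an average of complete-data likelihood ratios. Weighted score formulas also appear in work on importance weighted autoencoders [1, 5].

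In this article, we prove the theorem of [11] by comparing the estimated likelihood at two correlation matrices. Their ratio is a weighted average of Gaussian likelihood ratios, with weights that depend only on the reference matrix. The theorem is the derivative of this identity, taken term by term with constant weights.

Our argument is closest to [10] for the substitution and to [6, 12] for the ratio identity, of which we use a finite-sample form. We claim neither idea as new. No result from these papers is assumed.

Section 2 gives the model, the theorem and its proof, and compares the proof with the alternatives. Section 3 applies the ratio identity to graphical models and factor analysis. The appendix proves that the estimated score converges to the exact score as the Monte Carlo sample grows.

## 2. Model formulation and estimation

### 2.1. Notation

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_d(\cdot;R)$ for the $\mathcal N_d(0,R)$ density. Both $\Phi$ and $\Phi^{-1}$ act on vectors coordinatewise. All matrices $R$, $R'$ and $R_\theta$ are symmetric and positive definite. Put

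$$c(z;R)=\frac{\phi_d(z;R)}{\prod_{j=1}^d\phi(z_j)}.$$

The data are $y_{ij}$, for $i\in\{1,\dots,N\}$ and $j\in\{1,\dots,d\}$. They are fixed throughout, and all probability statements concern the simulation.

### 2.2. Model formulation

Let $F_{ij}$ be the discrete marginal distribution function for $y_{ij}$, and suppose that $f_{ij}(y_{ij})=F_{ij}(y_{ij})-F_{ij}(y_{ij}^-)>0$. The margins may have been fitted to the data and may involve covariates, but they do not vary with the covariance parameter $\theta$. This parameter ranges over an open subset of Euclidean space, and the correlation matrix $R_\theta$ is differentiable in $\theta$.

Observation $i$ determines a rectangle and its volume,

$$A_i=\prod_{j=1}^d\bigl(F_{ij}(y_{ij}^-),\,F_{ij}(y_{ij})\bigr)\subseteq(0,1)^d,\qquad p_i=\prod_{j=1}^d f_{ij}(y_{ij}).$$

With $B_i=\Phi^{-1}(A_i)$, the likelihood contribution and the log likelihood are

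$$L_i(R)=\int_{B_i}\phi_d(z;R)\,dz,\qquad \ell(R)=\sum_{i=1}^N\ln L_i(R).$$

### 2.3. Estimation

**Definition 1** (Dunn–Smyth residuals [4]). Let $v_i^k$, for $i\in\{1,\dots,N\}$ and $k\ge1$, be independent points, with $v_i^k$ uniform on $A_i$. Equivalently, $v_{ij}^k=F_{ij}(y_{ij}^-)+u_{ij}^kf_{ij}(y_{ij})$ for independent standard uniforms $u_{ij}^k$. The residuals are $\zeta_i^k=\Phi^{-1}(v_i^k)$.

**Definition 2** (Estimated likelihood and weights). For $K\ge1$, set

$$\hat L_i(R)=\frac{p_i}{K}\sum_{k=1}^Kc(\zeta_i^k;R),\qquad \hat\ell(R)=\sum_{i=1}^N\ln\hat L_i(R),\qquad w_{ik}(R)=\frac{c(\zeta_i^k;R)}{\sum_{m=1}^Kc(\zeta_i^m;R)}.$$

We can now state the result. Part (a) is the content of Lemma 1 of [11], and part (b) is Theorem 1 of [11].

**Theorem 1.** *Under the assumptions of Section 2.2, the following hold.*

*(a) For every $i$ and $R$, the estimate $\hat L_i(R)$ is unbiased for $L_i(R)$ and converges to it almost surely as $K\to\infty$.*

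*(b) For every $K\ge1$, every $\theta$ and every realization of the residuals,*

$$\frac{\partial}{\partial\theta}\hat\ell(R_\theta)=\sum_{i=1}^N\sum_{k=1}^Kw_{ik}(R_\theta)\,\frac{\partial}{\partial\theta}\ln\phi_d(\zeta_i^k;R_\theta).\tag{1}$$

*Proof.* Substituting $v=\Phi(z)$, so that $dv=\prod_j\phi(z_j)\,dz$, gives

$$L_i(R)=\int_{A_i}c\{\Phi^{-1}(v);R\}\,dv=p_i\,\mathrm E\{c(\zeta_i^1;R)\}.\tag{2}$$

This and the strong law of large numbers prove (a).

For (b), note that $w_{ik}(R)/c(\zeta_i^k;R)=1/\sum_mc(\zeta_i^m;R)$, and that the denominator of $c$ is free of $R$. Hence

$$\frac{\hat L_i(R')}{\hat L_i(R)}=\sum_{k=1}^Kw_{ik}(R)\,\frac{\phi_d(\zeta_i^k;R')}{\phi_d(\zeta_i^k;R)}.\tag{3}$$

Take $R=R_\theta$ and $R'=R_t$, and differentiate in $t$ at $t=\theta$. The weights are constants, and each ratio $h(t)/h(\theta)$ has derivative $\partial\ln h(\theta)/\partial\theta$. Summing over $i$ gives (1). □

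**Note.** In [11], the left side of (1) is written with the symbol $\ell$. It denotes the estimated log likelihood, as the wording and proof there make clear. Equality with the exact score fails in general: for $N=K=1$ and $d=2$, the right side at zero correlation is the random quantity $\zeta_{11}^1\zeta_{12}^1$. We have also restored the factor $1/K$, which does not affect (1), and used the form of $c$ in Appendix A.1 of [11].

The exact score is recovered in the limit. The next statement is not needed for Theorem 1, and is proved in Appendix A.

**Proposition 1.** *Under the assumptions of Section 2.2, for each fixed $\theta$, the right side of (1) converges almost surely to $\partial\ell(R_\theta)/\partial\theta$ as $K\to\infty$.*

#### 2.3.1. Algorithm

The algorithm of [11] draws the residuals once. It then alternates between computing the weights and fitting a Gaussian covariance model to the weighted residuals. Define the weighted second moment matrix and the Gaussian objective by

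$$S(R)=\frac1N\sum_{i=1}^N\sum_{k=1}^Kw_{ik}(R)\,\zeta_i^k(\zeta_i^k)^\top,\qquad G(R;S)=-\frac N2\bigl\{\ln|R|+\operatorname{tr}(R^{-1}S)\bigr\}.$$

The usual ascent argument for the EM algorithm [2] can be read directly from (3).

**Corollary 1.** *For fixed residuals and all positive definite $R$ and $R'$,*

$$\hat\ell(R')-\hat\ell(R)\ \ge\ G\{R';S(R)\}-G\{R;S(R)\}.$$

*Consequently, for any real-valued penalty $P$, an update from $R$ to $R'$ that does not decrease $G\{\cdot\,;S(R)\}-P$ does not decrease $\hat\ell-P$.*

*Proof.* The weights in (3) are positive and sum to one. Take logarithms, apply Jensen's inequality and sum over $i$, using

$$\sum_{i,k}w_{ik}(R)\ln\phi_d(\zeta_i^k;\cdot)=G\{\cdot\,;S(R)\}-\frac{Nd}{2}\ln(2\pi).$$

For the second claim, subtract $P(R')-P(R)$ from both sides. □

#### 2.3.2. Comparison to other proofs

The proof in [11] starts from a formula for the joint density of the residuals. That density is used in an importance sampling lemma. The logarithm of the resulting sum is then differentiated, each term is converted to a logarithmic derivative, and the terms are regrouped to produce the weights. In our proof, (2) replaces both the density and the lemma. The weights are already present in (3), so no regrouping follows the differentiation. This is the simplification we claim over the only proof of this particular theorem known to us.

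A second proof can be assembled from the wider literature, by combining the substitution in [10] with the gradient calculation in [1]. A close variant estimates the conditional mean of the complete-data score by self-normalized importance sampling; see [5, Section 2]. Our proof is about as long as this assembled argument, and we do not claim a strict improvement on it in length. The advantage is structural. Identity (3) involves no derivatives and holds between any two positive definite matrices, so it yields both the score formula and the ascent property.

## 3. Application to covariance modeling methods

In [11], graphical models and factor analysis are treated by separate calculations of subgradient and score equations. Corollary 1 gives an ascent guarantee for both at once.

### 3.1. Application to graphical models

Write $\Theta=R^{-1}$ and take $P(R)=N\lambda\|\Theta\|_1/2$, with $\lambda\ge0$. Then

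$$G(R;S)-P(R)=\frac N2\bigl\{\ln|\Theta|-\operatorname{tr}(S\Theta)-\lambda\|\Theta\|_1\bigr\},$$

which is a positive multiple of the graphical lasso objective [7]. An update that improves this objective, with $S$ computed from the current weights, therefore improves $\hat\ell-P$.

### 3.2. Application to factor analysis

Take $P=0$ and $R=\Lambda\Lambda^\top+\Psi$, with $\Psi$ diagonal and positive definite. Up to a constant, $G(R;S)$ is the Gaussian factor analysis log likelihood for the sample covariance matrix $S$. An update that improves it, with $S$ again computed from the current weights, therefore improves $\hat\ell$.

In both examples, the model has the prescribed margins when $R$ has unit diagonal, which an unconstrained Gaussian fit need not have. Corollary 1 covers updates made with or without this constraint. It does not cover a subsequent rescaling to unit diagonal.

## 4. Discussion

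The weighted score formula rests on two facts. A rectangle probability is the volume of the rectangle times the mean of the copula density over it, and a ratio of estimated likelihoods is a weighted mean of Gaussian likelihood ratios. The second fact does not depend on how the residuals were generated. Theorem 1(b) and Corollary 1 therefore hold for any fixed points in $B_i$, including quasi-Monte Carlo points.

All our results concern fixed data and margins. We make no claim about convergence of the algorithm's iterates, or about consistency of the parameter estimates as $N\to\infty$.

## Appendix A. Proof of Proposition 1

Fix $i$ and $\theta$, and let $s(z)=\partial\ln\phi_d(z;R_\theta)/\partial\theta$. The gradient of $\phi_d(z;R)$ in $R$ is

$$\tfrac12\,\phi_d(z;R)\,\bigl(R^{-1}zz^\top R^{-1}-R^{-1}\bigr).$$

On any compact set of positive definite matrices, its norm is at most $C(1+\|z\|^2)e^{-a\|z\|^2}$ for some $C,a>0$. Thus $L_i$ is continuously differentiable in $R$, and may be differentiated under the integral sign. The chain rule and the substitution used in (2) give

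$$\frac{\partial}{\partial\theta}L_i(R_\theta)=\int_{B_i}s(z)\,\phi_d(z;R_\theta)\,dz=p_i\,\mathrm E\{c(\zeta_i^1;R_\theta)\,s(\zeta_i^1)\}.$$

The expectation converges absolutely, because each coordinate of $s$ is a polynomial of degree at most two. Since $L_i(R_\theta)>0$, the strong law applied to numerator and denominator yields

$$\sum_{k=1}^Kw_{ik}(R_\theta)\,s(\zeta_i^k)=\frac{p_iK^{-1}\sum_kc(\zeta_i^k;R_\theta)\,s(\zeta_i^k)}{p_iK^{-1}\sum_kc(\zeta_i^k;R_\theta)}\ \longrightarrow\ \frac{\partial L_i(R_\theta)/\partial\theta}{L_i(R_\theta)}$$

almost surely. Summing over $i$ completes the proof. □
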